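\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\wl}{\underline w_n}
\newcommand{\wu}{\overline w_n}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\cc}{\mathrm{cc}}

\title{Correlated optimin and the Bertrand paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Bertrand paradox survives under the correlated optimin criterion of \citet{seven2026}. Consider $n\ge2$ firms with a common constant marginal cost, in a market whose profit rises continuously up to a unique monopoly price and where higher prices can also be posted. Every correlated equilibrium yields zero profit. We show that correlated optimins exist, and that at each of them the firms' guaranteed profits add up to a share of monopoly profit between two explicit positive constants. Both constants are attained, and neither depends on demand. In duopoly they are $1/e$ and $\sqrt2-1$, and we find the entire frontier of guarantees in closed form. As $n$ grows, both are asymptotic to $(\ln n)/n$, while expected profit under obedience tends to the monopoly profit at every correlated optimin. The bounds hold approximately on fine price grids. By comparison, the coarse-correlated variant guarantees a share of at most $3/n$, and independent pricing guarantees an exponentially small share against mixed deviations. JEL: C72, D43, D81
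\end{abstract}

\noindent\emph{Keywords}: Correlated optimin, Bertrand competition, correlated equilibrium, collusion

\section{Introduction}

A mediator cannot help identical price-setting firms if they must be willing to obey: every correlated equilibrium of the Bertrand game gives zero profit \citep{jann2015}. Coarse correlation does sustain positive profit, but the effect fades quickly with the number of firms \citep{nadav2010,maiti2026}. With unit demand, $n$ firms can obtain at most a share $ne^{1-n}$ of monopoly profit \citep[Theorem~5]{feldman2016}. Building on \citet{ismail2025}, \citet{seven2026} proposed another way to relax obedience. Each player evaluates a correlated distribution by her lowest payoff when the others may take any deviation that is strictly profitable after their own recommendations. A correlated optimin is a distribution whose vector of such guarantees is undominated.

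This paper asks how much profit price-setting firms can be guaranteed in this sense. Bertrand competition is a severe test of the criterion. In the traveler's dilemma, one of the examples that motivate optimin, a player can agree on a high action because she loses little when it is undercut. A firm that is undercut loses everything, so every deterministic price agreement guarantees zero.

We show that the paradox nevertheless fails. Under the assumptions of Section~\ref{sec:setup}, the total guarantee at \emph{every} correlated optimin, as a share of monopoly profit, lies between the numbers $\wl,\wu\in(0,1)$ that solve
\begin{equation}\label{eq:constants}
\ln\frac1{\wl}=1+(n-2)\,\wl,
\qquad\qquad
\wu^{\,-1/(n-1)}=\frac{n}{n-1}+\wu .
\end{equation}
Both bounds are attained (Proposition~\ref{prop:main}). Both are asymptotic to $(\ln n)/n$, and with many firms every correlated optimin recommends prices that would earn almost the whole monopoly profit (Corollary~\ref{cor:large}). All correlated optimins with equal guarantees have the same distribution of the market price (Proposition~\ref{prop:price}). For two firms we determine the whole frontier of guarantees (Proposition~\ref{prop:duopoly}). For more firms we only bracket it by \eqref{eq:constants}. The table gives rounded values.
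\[
\begin{array}{lccccc}
\toprule
\text{Number of firms} & 2&3&5&10&100\\
\midrule
\text{Lowest total guarantee, }\wl & .368&.278&.201&.130&.0267\\
\text{Highest total guarantee, }\wu & .414&.306&.216&.137&.0270\\
\text{Profit under obedience, equal guarantees} & .707&.686&.680&.688&.755\\
\text{Best coarse correlated equilibrium, unit demand} & .736&.406&.092&.001&10^{-41}\\
\bottomrule
\end{array}
\]

To illustrate, let two firms with zero cost face a buyer with reservation price $1$, and put $w=\sqrt2-1$. With probability $1-1/\sqrt2$, the mediator picks a firm at random, tells it to charge $1$, and tells the other to post a prohibitive price. Otherwise the mediator draws two prices independently from
\[
\Pr(p\ge t)=w/t,\qquad w\le t\le1,
\]
redrawing if both equal $1$. This distribution is a correlated optimin, and it guarantees each firm $w/2$.

The reason is that the usual unraveling from the top is stopped after one step. A firm told to stay out will want to cheat, and the guarantee writes those rounds off. But a firm told to charge $1$ does not know whether it has been given the market or is about to be undercut, and the first possibility is just likely enough to deter a price cut. This makes slightly lower prices safe, and so on down to $w$. The guarantee thus comes entirely from the rounds in which the firms compete. The distribution is not an equilibrium, since a deviation counts as profitable only if it pays against obedient rivals.

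The closest earlier analysis is that of \citet{bergemann2021}, who bound equilibrium prices over all information structures when a consumer obtains quotes from an exogenous random number of firms, as in \citet{varian1980} and \citet{burdett1983}. A round in which all rivals stay out resembles a consumer with one quote. We borrow their uniform price cuts and adapt their construction. In particular, our symmetric distribution is essentially theirs for a suitably chosen probability of a single quote. Related Pareto price distributions appear in \citet{baye1999}. In our problem there are no captive consumers and no recommendation has to be obeyed. The mediator may tolerate cuts of any depth after any recommendation, and the objective is what remains after those cuts. The new steps are a bound that covers all such choices, the asymmetric solutions, and the resulting statements about every correlated optimin.

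\section{Setup}\label{sec:setup}

The firms are $N=\{1,\dots,n\}$, $n\ge2$. They have the same constant marginal cost and choose prices from an interval that starts at cost and extends beyond the monopoly price. Let $R(t)\ge0$ be the profit from serving the whole market at price $t$. We assume that $R$ is Borel, is zero at cost, and is continuous and strictly increasing up to its unique maximizer. Linear demand and unit demand are examples.

Only the order of prices determines who sells. We may therefore rescale profits and relabel prices so that the price set is $A=[0,2]$ and
\[
R(t)=t\quad\text{for }t\le1,\qquad 0\le R(t)<1\quad\text{for }t>1.
\]
The monopoly price and the monopoly profit are then both $1$. For $p\in A^n$, write
\[
m=\min_j p_j,\qquad m_{-j}=\min_{i\ne j}p_i,\qquad x=\min\{m,1\}.
\]
The firms that charge the market price $m$ are the \emph{winners}, and they share the market equally. Firm $i$'s share is $q_i$ and its profit is $u_i(p)=q_iR(m)$. Thus $0\le u_i\le q_ix$, and $u_i$ is nondecreasing in every rival's price.

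Throughout, $\gamma=1/(n-1)$. Each equation in \eqref{eq:constants} has exactly one root in $(0,1)$: its left side decreases from $+\infty$, and its right side is nondecreasing and is the larger of the two at $1$.

\section{Main definitions}

A correlated distribution is a Borel probability measure $P$ on $A^n$. Fix regular conditional distributions, and let
\[
U_j(s\mid t)=\E_P[u_j(s,p_{-j})\mid p_j=t].
\]
A price $s$ is \emph{profitable} for $j$ after recommendation $t$ if $U_j(s\mid t)>U_j(t\mid t)$. A Borel rule $\delta_j:A\to A$ is \emph{admissible} if, for almost every recommendation $t$, either $\delta_j(t)=t$ or $\delta_j(t)$ is profitable.

\begin{definition}[Correlated optimin]
Firm $i$'s guarantee under $P$ is
\[
\pi_i(P)=\inf_{\delta_{-i}\text{ admissible}}\E_P\bigl[u_i(p_i,\delta_{-i}(p_{-i}))\bigr].
\]
The distribution $P$ is a \emph{correlated optimin} if $\pi(P)$ is not Pareto dominated by any $\pi(Q)$. We write $W(P)=\sum_i\pi_i(P)$ for the total guarantee and $\Pi(P)=\E_P[R(m)]$ for total profit under obedience.
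\end{definition}

For a finite price set this is the definition of \citet{seven2026}. His existence result is for finite games, so we shall establish existence by construction. Finite price sets are treated in Section~\ref{sec:grid}. All our constructions have the following form.

\begin{definition}[Rotation]
A \emph{rotation} consists of numbers $\alpha_i\ge0$ and bounded Borel functions $f_i:(0,1)\to[0,\infty)$, vanishing below some $b>0$, such that $\sum_i\bigl(\alpha_i+\int f_i\bigr)=1$ and
\begin{equation}\label{eq:rotation}
z^2\sum_{i\ne j}f_i(z)\le K_j(z):=\alpha_j+\int_z^1tf_j(t)\,dt
\qquad\text{for all }j\in N,\ z\in(0,1).
\end{equation}
Its \emph{yield} is the vector $g$ with $g_i=\int_0^1zf_i(z)\,dz$.
\end{definition}

Let $\omega_j$ be the measure with density $f_j$ on $(0,1)$ and an atom $\alpha_j$ at $1$. A rotation generates a correlated distribution with two kinds of rounds.
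\begin{itemize}
\item With probability $\alpha_i$ the round is \emph{exclusive}: firm $i$ is told $1$ and all others are told $2$.
\item With density $f_i(z)$ the round is \emph{contested}: firm $i$ is told $z$, and each $j\ne i$ is independently told a price in $(z,1]$ with law $t\,\omega_j(dt)/K_j(z)$.
\end{itemize}
By \eqref{eq:rotation}, $K_j(z)>0$ whenever it is used. The defining conditions are linear, so a convex combination of rotations is a rotation, and its yield is the same combination of their yields.

\section{Main results}

\begin{proposition}[Price floors]\label{prop:floors}
For every $P$ there are random variables $y_1,\dots,y_n\in[0,x]$ such that, with $S_i=\{y_j=x\text{ for all }j\ne i\}$,
\begin{align}
\pi_i(P)&\le\E[u_i\one_{S_i}]&&\text{for all }i,\label{eq:secure}\\
\E\bigl[(u_j-s)\one\{y_j>s\}\bigr]&\ge0&&\text{for all }j\text{ and }s\in(0,1).\label{eq:cut}
\end{align}
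\end{proposition}

\begin{proof}
Let $D$ be the set of rationals in $(0,1)$. Define the Borel function
\[
r_j(t)=\inf\Bigl(\{\min\{t,1\}\}\cup\{s\in D:\ s<t,\ U_j(s\mid t)>U_j(t\mid t)\}\Bigr),
\]
and put $y_j=\min\{r_j(p_j),x\}$.

Enumerate $D$. Let $\delta_j^k(t)$ be the smallest of $t$ and the profitable prices among the first $k$ elements of $D$. These rules are admissible and never raise a price, so $u_i(p_i,\delta^k_{-i}(p_{-i}))\le u_i(p)$. Outside $S_i$, some rival has a profitable price in $D$ below $x\le p_i$, so firm $i$ earns zero for all large $k$. Reverse Fatou gives \eqref{eq:secure}.

Now let $s<r_j(t)$. No $s'\in D\cap(s,r_j(t))$ is profitable, so $U_j(t\mid t)\ge s'P(m_{-j}>s'\mid p_j=t)$. Let $s'\downarrow s$ and integrate over $\{t:r_j(t)>s\}$. This gives
\[
\E\bigl[u_j\one\{r_j(p_j)>s\}\bigr]\ge s\,P\bigl(r_j(p_j)>s,\ m_{-j}>s\bigr).
\]
On $\{r_j(p_j)>s\}$ we have $p_j>s$. There, $m_{-j}>s$ is equivalent to $x>s$, and $u_j=0$ unless $x>s$. The last display is therefore \eqref{eq:cut}.
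\end{proof}

The floor $r_j$ measures how far down firm $j$ might go. A sale counts toward the guarantee only if no rival's floor is below the sale price, and a firm must be compensated for every cut below its floor. At a correlated equilibrium $y_j=x$ for all $j$, and \eqref{eq:cut} gives $\E[(x-ns)\one\{x>s\}]\ge0$. This fails for $s$ just below a positive essential supremum of $x$, which recovers the zero-profit result.

\begin{proposition}[Weighted bound]\label{prop:bound}
Let $\theta_i\ge0$, let $\lambda_i:[0,1]\to[0,\infty)$ be bounded and Borel, and put
\[
C_i(z)=\int_0^z(z-s)\lambda_i(s)\,ds,\quad
L_i(z)=\int_0^zs\lambda_i(s)\,ds,\quad
\Phi_i(z)=\theta_iz+C_i(z)-\sum_{j\ne i}L_j(z).
\]
If $C_i(1)\le V$ and $\Phi_i(z)\le V$ for all $i$ and all $z\in[0,1]$, then $\sum_i\theta_i\pi_i(P)\le V$ for every $P$.
\end{proposition}

\begin{proof}
Put $I_j=\int_0^{y_j}(q_jx-s)\lambda_j(s)\,ds$. By \eqref{eq:cut}, $u_j\le q_jx$ and Fubini's theorem, $\E I_j\ge0$. Also,
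\begin{equation}\label{eq:I}
I_j=q_j\int_0^{y_j}(x-s)\lambda_j(s)\,ds-(1-q_j)L_j(y_j)\le q_jC_j(x)-\sum_{i\ne j}q_iL_j(y_j).
\end{equation}
Together with \eqref{eq:secure}, this gives
\begin{equation}\label{eq:chain}
\sum_i\theta_i\pi_i(P)\le\E\Bigl[\sum_i\theta_iq_ix\one_{S_i}+\sum_jI_j\Bigr]\le\E\Bigl[\sum_iq_iZ_i\Bigr],
\end{equation}
where
\[
Z_i=\theta_ix\one_{S_i}+C_i(x)-\sum_{j\ne i}L_j(y_j).
\]
On $S_i$ we have $Z_i=\Phi_i(x)\le V$. Outside $S_i$ we have $Z_i\le C_i(1)\le V$. The shares $q_i$ sum to one, so the result follows.
\end{proof}

The two hypotheses correspond to the two uses of a round. The bound on $\Phi_i$ limits the value of a sale that no rival threatens. The bound on $C_i(1)$ limits the value of a sale that is written off and serves only to discipline the winner.

\begin{proposition}[Rotations guarantee their yield]\label{prop:rotation}
Under the distribution $P$ generated by a rotation, almost no recommendation $t\le1$ admits a profitable price below $t$. Hence $\pi_i(P)\ge g_i$ for all $i$.
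\end{proposition}

\begin{proof}
Firm $j$ is told $t\le1$ and wins with measure $\omega_j(dt)$. It is told $t\le1$ and loses to a price $z<t$ with joint measure
\begin{equation}\label{eq:loss}
\frac{\sum_{i\ne j}f_i(z)}{K_j(z)}\,t\,dz\,\omega_j(dt)\le\frac{t}{z^2}\,dz\,\omega_j(dt).
\end{equation}
Per unit of $\omega_j(dt)$, obedience therefore earns $t$, while a price $s\in(0,t)$ earns at most
\[
s\Bigl(1+t\int_s^tz^{-2}\,dz\Bigr)=t.
\]
The price $0$ earns nothing. So an admissible rule almost surely does not lower a recommendation $t\le1$. In a contested round all recommendations are at most $1$, and the winner keeps its profit.
\end{proof}

\begin{proposition}[Total guarantee]\label{prop:main}
Every distribution satisfies $W(P)\le\wu$, and every correlated optimin satisfies
\[
\wl\le W(P)\le\wu .
\]
There are correlated optimins with guarantee vectors $(\wu/n,\dots,\wu/n)$ and $(\wl,0,\dots,0)$.
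\end{proposition}

\begin{proof}
\emph{Upper bound.} Let $w=\wu$, so that $w^{-\gamma}=1+\gamma+w$. For every $i$ take
\begin{equation}\label{eq:lambda}
\theta_i=1,\qquad\lambda_i(s)=\gamma w^{-\gamma}s^{\gamma-1}\one\{s>w\}.
\end{equation}
For $z>w$ we have $1+C_i'(z)=(z/w)^\gamma=(n-1)z\lambda_i(z)$. Hence $\Phi_i(z)=\min\{z,w\}$. Moreover,
\[
C_i(1)=\frac{w^{-\gamma}-w}{1+\gamma}-(1-w)=w.
\]
Proposition~\ref{prop:bound} gives $W(P)\le w$.

\emph{The upper bound is attained.} Put $\alpha=w/(w+\gamma)$ and
\begin{equation}\label{eq:sym}
\alpha_i=\frac\alpha n,\qquad f_i(z)=\frac{\alpha\gamma}{n}z^{-2-\gamma}\one\{z\ge w\}.
\end{equation}
For $z\ge w$ we get $K_j(z)=(\alpha/n)z^{-\gamma}$, so \eqref{eq:rotation} holds with equality there. The total mass is
\[
\alpha+\alpha\gamma\,\frac{w^{-1-\gamma}-1}{1+\gamma}=\alpha\Bigl(1+\frac\gamma w\Bigr)=1,
\]
and $g_i=(\alpha/n)(w^{-\gamma}-1)=w/n$. Let $P^*$ be the distribution generated by this rotation. Proposition~\ref{prop:rotation} and the upper bound give $\pi_i(P^*)=w/n$. Since $P^*$ maximizes $W$, it is a correlated optimin.

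\emph{Lower bound.} From now on let $w=\wl$, and put $\beta=w/(1+(n-2)w)$. Take
\begin{equation}\label{eq:leader}
\alpha_1=0,\quad f_1(z)=\beta z^{-2}\one\{z\ge w\},\qquad\alpha_j=\beta,\quad f_j=0\quad(j\ne1).
\end{equation}
Condition \eqref{eq:rotation} is immediate. The mass is $\beta(n-2+1/w)=1$, and $g_1=\beta\ln(1/w)=w$. By permuting the firms and taking convex combinations, we obtain every yield $g\ge0$ with $\sum_ig_i=w$. If $W(P)<w$, one of these yields exceeds $\pi(P)$ in every coordinate, so $P$ is not a correlated optimin.

\emph{The lower bound is attained.} The case $n=2$ is part of Proposition~\ref{prop:duopoly} below, whose proof does not use the present result. For $n\ge3$, take
\[
\theta=(1,\tau,\dots,\tau),\qquad\lambda_1=0,\qquad\lambda_j(s)=\gamma s^{-1}\one\{s>w\}\quad(j\ne1).
\]
For $j\ne1$ we have $L_j(z)=\gamma(z-w)^+$ and $C_j(1)=\gamma(\ln(1/w)-1+w)=w$. It follows that $\Phi_1(z)=\min\{z,w\}$. The continuous function $C_j-(n-2)L_j$ is strictly below $w$ on $[0,1]$, because $C_j(z)<w$ for $z<1$ and $L_j(1)>0$. Hence $\Phi_j\le w$ if $\tau>0$ is small, and
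\[
\pi_1(P)+\tau\sum_{j\ne1}\pi_j(P)\le w\qquad\text{for every }P.
\]
The rotation \eqref{eq:leader} therefore guarantees exactly $(w,0,\dots,0)$, and this vector is undominated.
\end{proof}

In \eqref{eq:leader}, all guaranteed profit goes to one firm, and the exclusive rounds are used to keep its rivals from undercutting it. Randomizing over the favored firm already secures any division of $\wl$. The symmetric rotation does better because a contested sale at a high price has two uses: it adds to the guarantee, and it deters the winner from cutting.

\begin{corollary}[Many firms]\label{cor:large}
As $n\to\infty$, $\wl\sim\wu\sim(\ln n)/n$. For $n\ge3$, every correlated optimin satisfies
\[
\Pi(P)\ge\frac{(n-1)\wl-1}{\ln(n-1)},
\]
and the right side tends to $1$.
\end{corollary}

\begin{proof}
Take any $P$ with $\Pi=\Pi(P)>0$, and let $S=\bigcup_iS_i$. Summing \eqref{eq:cut} over $j$ gives $s\sum_jP(y_j>s)\le\Pi$. On $S\cap\{x>s\}$, at least $n-1$ of the $y_j$ exceed $s$. Hence $P(S,\,x>s)\le\gamma\Pi/s$, and \eqref{eq:secure} yields
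\[
W(P)\le\E[x\one_S]\le\int_0^1\min\{1,\gamma\Pi/s\}\,ds
=\gamma\Pi\Bigl(1+\ln\frac1{\gamma\Pi}\Bigr)\le\frac{1+\Pi\ln(n-1)}{n-1}.
\]
The last step uses $\Pi(1-\ln\Pi)\le1$. At a correlated optimin $\Pi\ge W\ge\wl>0$, so the stated inequality follows. Taking $P=P^*$ gives $\wu\le(1+\ln(n-1))/(n-1)$. Finally, $t=(n-2)\wl$ solves $t+\ln t=\ln(n-2)-1$, so $t\sim\ln n$.
\end{proof}

Entry thus drives guaranteed profit to zero while it drives recommended profit to the monopoly level. A safe sale requires $n-1$ rivals to refrain from undercutting, and they can be compensated only if the market is lucrative on average.

\begin{proposition}[The market price]\label{prop:price}
Let $w=\wu$ and $\alpha=w/(w+\gamma)$. Suppose that $W(P)=w$, as is the case at every correlated optimin with equal guarantees. Then $m=1$ with probability $\alpha$, and otherwise $m$ has density $\alpha\gamma z^{-2-\gamma}$ on $[w,1)$. In particular, $\Pi(P)=w+\alpha$.
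\end{proposition}

\begin{proof}
Equal guarantees below $w/n$ are dominated by $\pi(P^*)$, which explains the second sentence of the statement.

Use the multipliers \eqref{eq:lambda}. Since $W(P)=w$, we have $\E I_j=0$, equality holds almost surely in \eqref{eq:I}, and almost surely $Z_i=w$ for every winner $i$. Equality in \eqref{eq:I} means that every winner has $y_i=x$ when $x>w$. If $S_i$ holds, then $Z_i=w$ forces $x\ge w$. If $S_i$ fails, it forces $x=1$ and $y_j\le w$ for all $j\ne i$, so that $i$ is the only winner. Thus, almost surely, exactly one of the following events occurs:
\begin{itemize}
\item[$E_1$:] $x>w$, and $y_j=x$ for all $j$;
\item[$E_2$:] $x=1$, there is a single winner $i$, $y_i=1$, and $y_j\le w$ for all $j\ne i$;
\item[$E_3$:] $x=w$, and $S_i$ holds for some winner $i$.
\end{itemize}

Define
\[
F(s)=\sum_j\E\bigl[(q_jx-s)\one\{y_j>s\}\bigr].
\]
This function is right-continuous, and it is nonnegative on $(0,1)$ by \eqref{eq:cut}. Since $\E I_j=0$ for all $j$, it vanishes on $[w,1)$. If $m>1$ had positive probability, the winners in that event would have $y_i=1$ and $u_i<q_ix$, and \eqref{eq:cut} would make $F$ strictly positive. So $m=x$ almost surely.

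Next, letting $s\uparrow w$ gives
\[
0\le F(w-)-F(w)=\sum_j\E\bigl[(q_jx-w)\one\{y_j=w\}\bigr].
\]
The integrands are zero on $E_1$ and nonpositive on $E_2$ and $E_3$. On $E_3$, those with $j\ne i$ are strictly negative. Hence $P(E_3)=0$.

Put $\alpha'=P(E_2)$ and $T(s)=P(E_1,\,x>s)$. The equation $F=0$ on $[w,1)$ reads
\[
(n-1)sT(s)=\int_s^1T(z)\,dz+\alpha'(1-s).
\]
Thus $T$ is continuously differentiable, $T(1-)=0$, and $(n-1)sT'=-nT-\alpha'$. The solution is $T(s)=(\alpha'/n)(s^{-1-\gamma}-1)$. Now $T(w)+\alpha'=1$ gives $\alpha'=\alpha$, and $-T'$ is the stated density. Its contribution to $\Pi(P)$ is $\alpha(w^{-\gamma}-1)=w$.
\end{proof}

\subsection{Two firms}

For $\theta\in[0,1]$, define
\[
h(\theta)=\bigl(\sqrt{1+\theta^2}-\theta\bigr)e^{\theta-1},\qquad
g(\theta)=\bigl(h(\theta)-\theta h'(\theta),\ h'(\theta)\bigr).
\]
This arc runs from $g(0)=(1/e,0)$ to $g(1)=(1-1/\sqrt2,\ 3/\sqrt2-2)$.

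\begin{proposition}[The duopoly frontier]\label{prop:duopoly}
Let $n=2$. For every $\theta\in[0,1]$,
\[
\max_P\ \bigl[\pi_1(P)+\theta\pi_2(P)\bigr]=h(\theta).
\]
The guarantee vectors of correlated optimins are exactly the points of the arc $g([0,1])$, of its mirror image in the diagonal, and of the segment joining $g(1)$ to its mirror image.
\end{proposition}

\begin{proof}
Put $\rho=\sqrt{1+\theta^2}$, $a=\rho-\theta$ and $b=h(\theta)$. Then $b\le a\le1$, and
\[
\frac1a+a=2\rho,\qquad\frac1a-a=2\theta,\qquad\ln\frac ab=1-\theta,\qquad h'(\theta)=b\Bigl(1-\frac1\rho\Bigr).
\]

For the upper bound, use the weights $(1,\theta)$ and
\[
\lambda_1(s)=a^{-1}\one\{s>a\},\qquad\lambda_2(s)=s^{-1}\one\{b<s\le a\}+a^{-1}\one\{s>a\}.
\]
The derivative $\Phi_1'(z)=1+C_1'(z)-z\lambda_2(z)$ equals $1$ below $b$ and $0$ above $b$. So $\Phi_1\le b$. The derivative $\Phi_2'(z)=\theta+C_2'(z)-z\lambda_1(z)$ is nonnegative below $a$. Above $a$ it equals $\theta+\ln(a/b)+(z-a)/a-z/a=0$. Since
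\[
\Phi_2(a)=\theta a+a\ln(a/b)-(a-b)=b,
\]
we get $\Phi_2\le b=\Phi_2(1)$. Finally, $L_1(1)=(1-a^2)/(2a)=\theta$, so
\[
C_1(1)\le C_2(1)=\Phi_2(1)-\theta+L_1(1)=b.
\]
Proposition~\ref{prop:bound} gives $\pi_1+\theta\pi_2\le h(\theta)$.

For attainment, take $\alpha_1=0$, $\alpha_2=b/\rho$, and
\[
\bigl(f_1(z),f_2(z)\bigr)=
\begin{cases}
(0,\,0),&z<b,\\
(bz^{-2},\,0),&b\le z<a,\\
\frac{\alpha_2}2\,\bigl(z^{-3}+z^{-1},\ z^{-3}-z^{-1}\bigr),&a\le z<1.
\end{cases}
\]
On $[a,1)$ we have $K_1=\frac{\alpha_2}2(z^{-1}-z)=z^2f_2$ and $K_2=\frac{\alpha_2}2(z^{-1}+z)=z^2f_1$. On $[b,a)$ we have $K_2=\alpha_2\rho=b=z^2f_1$. So \eqref{eq:rotation} holds. The mass is
\[
\alpha_2+\frac{\alpha_2}2(a^{-2}-1)+1-\frac ba=1.
\]
The yields are $g_1=\alpha_2\theta+b(1-\theta)$ and $g_2=b-\alpha_2$, which is the vector $g(\theta)$. Mirror images and convex combinations give the other points of the stated curve. Each of these points is therefore weakly below some guarantee vector.

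No guarantee vector dominates a point of the curve. Away from the two endpoints, this holds because the point attains one of the upper bounds just proved, or its mirror image, with two positive weights. At $g(0)$, if $\pi_1\ge h(0)$, then $\pi_2\le(h(\theta)-h(0))/\theta$ for all $\theta\in(0,1]$, and so $\pi_2\le h'(0)=0$. The other endpoint is symmetric. Hence every point of the curve is the guarantee vector of a correlated optimin.

Conversely, the curve is connected, avoids the origin and joins the two axes. Every guarantee vector is thus $tv$ for some $t\ge0$ and some $v$ on the curve. The upper bound attained at $v$ gives $t\le1$, and if $t<1$ then $v$ dominates $tv$.
\end{proof}

Along the segment, guaranteed profit moves from one firm to the other at no cost, by reassigning the exclusive rounds. At $g(1)$ all of those rounds go to firm $2$, and firm $1$ has the \emph{larger} guarantee. Any further transfer lowers the total.

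\section{Correlated optimin vs.\ correlated equilibrium: finite price grids}\label{sec:grid}

We now return to finite games. Let $A_\varepsilon\subset[0,2]$ be a finite set that contains $0$, $1$ and $2$, and whose consecutive points in $[0,1]$ are at most $\varepsilon$ apart. Recommendations and deviations are both restricted to $A_\varepsilon$.

\begin{proposition}[Finite grids]\label{prop:grid}
Let $\varepsilon<\wl$ and $c_n=3n/\wl^2$. In the game on $A_\varepsilon$, every correlated equilibrium has total profit at most $2\varepsilon$, whereas every correlated optimin satisfies
\[
\wl-c_n\varepsilon\le W(P)\le\wu+2n\varepsilon.
\]
Some correlated optimin has $W(P)\ge\wu-c_n\varepsilon$.
\end{proposition}

\begin{proof}
Repeat the proof of Proposition~\ref{prop:floors} with $D=A_\varepsilon\cap[0,1)$. For $s<r_j(t)$, the largest grid price not exceeding $s$ is unprofitable, and it earns at least $s-\varepsilon$ whenever $m_{-j}>s$. So \eqref{eq:secure} still holds, and \eqref{eq:cut} becomes
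\[
\E\bigl[(u_j-s+\varepsilon)\one\{y_j>s\}\bigr]\ge0.
\]
At a correlated equilibrium $y_j=x$. If the largest realized value $\bar x$ of $x$ is positive, summing over $j$ and letting $s\uparrow\bar x$ gives $\bar x\ge n(\bar x-\varepsilon)$. Hence $\bar x\le2\varepsilon$. For a general $P$, the bound in Proposition~\ref{prop:bound} rises by at most $\varepsilon\sum_j\int\lambda_j$. For \eqref{eq:lambda}, this is $n\varepsilon(\wu+\gamma)\le2n\varepsilon$.

For the lower bounds, take a rotation whose densities vanish below $b=\wl$. Round each recommendation $t\le1$ down to the grid point $\hat t$. In a contested round, replace the recommendations of all losers by $2$ if some loser now ties with the winner. Make the same replacement independently with probability $\varepsilon/b$.

Firm $j$ still wins with measure $\omega_j(dt)$. When it is told $\hat t$ and loses, the winner's original price is below $\hat t$. By \eqref{eq:loss}, a grid price $s\in(0,\hat t)$ earns, per unit of $\omega_j(dt)$, at most
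\[
s\Bigl[1+\Bigl(1-\frac\varepsilon b\Bigr)t\Bigl(\frac1s-\frac1{\hat t}\Bigr)\Bigr]\le\hat t,
\]
because $(1-\varepsilon/b)t\le t-\varepsilon\le\hat t$. Integrating over the $t$ that round to $\hat t$ shows that no downward deviation from $\hat t$ is profitable.

By \eqref{eq:loss} again, ties have probability at most $\varepsilon/b^2$. The remaining contested rounds are safe, so firm $i$ is guaranteed at least
\[
g_i-\varepsilon-\varepsilon/b-\varepsilon/b^2\ge g_i-c_n\varepsilon/n.
\]
Applied to convex combinations of the rotations \eqref{eq:leader}, this shows that any $P$ with $W(P)<\wl-c_n\varepsilon$ is dominated. Applied to \eqref{eq:sym}, it gives $\sup W\ge\wu-c_n\varepsilon$. In a finite game $W$ has a maximizer, which is a correlated optimin \citep[Propositions 2 and 3]{seven2026}.
\end{proof}

For fixed $n$, the gap between the two concepts therefore persists as the grid is refined. Equilibrium profit vanishes, while the total guarantee at every correlated optimin stays bounded away from zero.

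\appendix

\section{Appendix: Variants}

We compare the main results with two variants defined by \citet{seven2026}, again on the price set $A=[0,2]$.

\subsection{Mixed deviations and independent prices}

In the mixed-deviation variant, a rule is a Borel kernel. After almost every recommendation it either obeys or uses a lottery with strictly higher conditional expected profit. Firms randomize independently. Denote the resulting guarantee by $\pi_i^{\mix}$, so that $\pi_i^{\mix}\le\pi_i$.

The original criterion of \citet{ismail2025} evaluates product distributions and allows all strictly profitable mixed strategies. Under a product distribution, an admissible rule induces either the original strategy or a strictly better one. His guarantee is therefore at most $\pi_i^{\mix}$, and the second bound below applies to it.

\begin{proposition}[The value of correlation]
The maximum of $\sum_i\pi_i^{\mix}(P)$ over all distributions is $\wu$. If $P$ is a product distribution, then
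\[
\sum_i\pi_i^{\mix}(P)\le2n\,e^{-(n-1)/2}.
\]
\end{proposition}

\begin{proof}
For the first claim, it is enough to show that under $P^*$ almost no recommendation $t\le1$ admits any profitable price. No lottery is then profitable either, and the contested rounds remain safe. Lower prices are covered by Proposition~\ref{prop:rotation}. A higher price $s$ can sell only in rounds that the firm was meant to win. If $t<s\le1$, then in such a round all rivals charge at least $s$ with probability $(t/s)^{\gamma(n-1)}=t/s$, so the profit is at most $t$. If $t<1<s$, the profit is zero. If $t=1<s$, it is $R(s)<1$.

Now let $P$ be a product distribution. The bound is trivial for $n=2$, so let $n\ge3$. Put $k=\sup_{0<s<1}sP(m>s)$. If $k=0$, all profits are zero. Otherwise let $\ell=1+\ln(1/k)$. Then
\[
\sum_i\pi_i^{\mix}(P)\le\Pi(P)\le\int_0^1\min\{1,k/s\}\,ds=k\ell=\ell e^{1-\ell}.
\]
If $\ell>(n-1)/2$, this gives the claim, since $\ell e^{1-\ell}$ decreases on $[1,\infty)$.

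Suppose instead that $\ell\le(n-1)/2$. Fix $k'\in(0,k)$ and $\eta>0$, and choose $s\in(0,1)$ with $sP(m>s)>k'$. By independence, the price $s$ earns every firm more than $k'$ after almost every recommendation. Let firm $j$ obey when $U_j(t\mid t)\ge k'$. Otherwise let it post $s$ with probability $\min\{1,U_j(t\mid t)/k'+\eta\}$ and post $0$ with the remaining probability. This rule is admissible, and it produces a positive price with probability at most $\E u_j/k'+\eta$.

Firm $i$ earns nothing unless all its rivals post positive prices, and these events are independent. Letting $k'\uparrow k$ and $\eta\downarrow0$, and using the arithmetic--geometric mean inequality, we obtain
\[
\pi_i^{\mix}(P)\le\prod_{j\ne i}\frac{\E u_j}{k}\le\Bigl(\frac{\ell}{n-1}\Bigr)^{n-1}\le2^{-(n-1)}\le e^{-(n-1)/2}.
\]
Summing over $i$ completes the proof.
\end{proof}

\subsection{Coarse-correlated optimin}

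In the coarse variant, each rival either always obeys or switches to one fixed price that is strictly profitable ex ante. Denote the resulting guarantee by $\pi_i^{\cc}$.

\begin{proposition}[Coarse guarantees]
Every distribution satisfies $\sum_i\pi_i^{\cc}(P)\le3/n$.
\end{proposition}

\begin{proof}
Label the firms so that $k=\E u_1$ is the smallest expected profit. Put $M=\min\{m_{-1},1\}$ and
\[
r=\inf\bigl(\{1\}\cup\{s\in(0,1):\E u_1(s,p_{-1})>k\}\bigr).
\]
If $r<1$, let firm $1$ alone deviate, to profitable prices approaching $r$. If $r=1$, let all firms obey. In either case,
\[
\sum_i\pi_i^{\cc}(P)\le k+\E\min\{M,r\}.
\]
If $k=0$, then either $r=0$ or $M=0$ almost surely, and the right side is zero.

Let $k>0$. A price $s<1$ earns at most $s$, so $r\ge k$ and $\xi=\ln(r/k)\ge0$. We have $P(M>s)\le k/s$ for $s<r$, and hence $P(M>s)\le k/r$ for $s\ge r$. Therefore $\E\min\{M,r\}\le k(1+\xi)$, and
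\[
nk\le\Pi(P)\le\E M\le k(1+\xi)+(1-r)k/r=k(\xi+1/r).
\]
Thus $nr\le r\xi+1\le1+\xi$. It follows that
\[
\sum_i\pi_i^{\cc}(P)\le re^{-\xi}(2+\xi)\le\frac{(1+\xi)(2+\xi)e^{-\xi}}n\le\frac3n,
\]
where the last step uses $e^\xi\ge1+\xi+\xi^2/2$.
\end{proof}

Passing from correlated to coarse correlated equilibrium can only enlarge the set of payoffs. For optimin guarantees the comparison can go the other way. By Corollary~\ref{cor:large}, $\wl>3/n$ for all large $n$, and then every correlated optimin guarantees the firms more in total than any distribution does under the coarse criterion.

\end{document}
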